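# THE ASYMPTOTIC COST OF THE MARATOS EFFECT FOR THE L₂-PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the straight steps needed to lower the penalty function $f+\|c\|^2/(2\mu)$ from a feasible point to a fixed level, when the function may not increase along any step. We assume smooth data, a bounded level set with connected feasible part, regular constraints that are curved in every tangent direction, and no stationary point between the two levels. As $\mu\to0$, the least number of steps is asymptotic to $d_=\,(64\mu)^{-1/3}$ for one constraint and to $d_\le\,(72\mu)^{-1/3}$ for three or more. Here $d_=$ and $d_\le$ are the values of two variational problems on the feasible set. For two constraints we determine the number to within a factor 1.041. In the plane, Newton's method, started with a tangent step and stopped at the first local minimizer on each line, takes asymptotically twice the least number. With the same line search, a one-dimensional feasible set and a nonvanishing cubic error term, the curved iteration of Coleman and Yuan takes an explicit multiple of $\mu^{-1/5}$ steps.

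## 1. Introduction.

We study descent methods for the $L_2$ penalty function $p_\mu(x)=f(x)+\frac1{2\mu}\|c(x)\|_2^2$ of the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $1\le m<n$. Let $A=\nabla c(x)\in\Re^{n\times m}$, and let $Z$ be an orthonormal basis for the null space of $A^T$.

For small $\mu$, a straight step quickly leaves a curved constraint surface and so must be short. This is a form of the Maratos effect [6]. Coleman and Yuan [3] counter it by searching along the curve

$$u(h)=x+Zh-A(A^TA)^{-1}[c(x+Zh)-c(x)]. \tag{1.2}$$

They analyze the convergence of their method, but they count neither its steps for a given $\mu$ nor those of the methods it replaces. We ask exactly how many steps straight-line descent needs when its directions and step lengths are the best possible, and how actual methods compare with that number.

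The exponents are easy to guess. A tangent step of length $h$ gains about $h$ in $f$. It loses about $h^4/\mu$ in the penalty term if it is straight, and $h^6/\mu$ if it follows (1.2). This suggests $\mu^{-1/3}$ and $\mu^{-1/5}$ steps. Brooks [2] measures exponents close to these for the Levenberg–Marquardt method without and with a second order correction. The guess, however, does not bound all methods, and it gives no constant.

The idea of counting the segments of an arbitrary descent path is due to Jarre [5], who obtains a lower bound, exponential in the dimension, for a Chebyshev–Rosenbrock function. Allamigeon et al. [1] use a similar count for interior point methods, and Nesterov and Todd [8] relate short step counts to a Riemannian distance. Sharp asymptotics are classical for polygons that approximate a convex curve [7], but there the tolerance is prescribed. Here it is created by the decrease of $f$. Recent complexity results for quadratic penalty methods, such as [4], are worst-case upper bounds. To our knowledge, the leading term of the least number of steps has not been determined before.

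Under Assumption 2.1 we find this term for $m=1$ and for $m\ge3$, and we bracket it for $m=2$. The answers differ in two ways. With several constraints, a path can store the decrease of $f$ in the penalty term and spend it later, whereas with one constraint it cannot do so at the same order of cost. With three or more constraints, the universal constant also changes, from 64 to 72.

Section 2 contains the definitions and two inequalities for a single step. We prove the lower bounds in section 3 and construct the matching paths in section 4. In section 5 we count the steps of Newton's method and of the curved iteration. Section 6 gives an example and concluding remarks.

## 2. Descent Polygons.

Fix a feasible point $x_0$ and a level $f_1<f_0=f(x_0)$, and set $\Delta=f_0-f_1$. A *descent polygon* is a polygonal path from $x_0$ along which $p_\mu$ is nonincreasing. Any method that stops at the first local minimizer on each descent ray generates one. Let $N_\mu$ be the least number of segments in a descent polygon that reaches $p_\mu\le f_1$.

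ASSUMPTION 2.1. *The functions $f$ and $c$ are $C^\infty$ and have the following properties:*

1. *The set $\{p_{\mu_0}\le f_0\}$ is bounded for some $\mu_0>0$, and $\mathcal M_0=\{c=0,\ f\le f_0\}$ is connected.*
2. *$A$ has full column rank on $\mathcal M_0$, and $Z^T\nabla f\neq0$ at the points of $\mathcal M_0$ where $f\ge f_1$.*
3. *$c''(x)[v,v]\ne0$ whenever $x\in\mathcal M_0$, $v\neq0$ and $A(x)^Tv=0$.*

If $m=1$, we choose the sign of $c$ so that $Z^T\nabla^2c\,Z$ is positive definite. Let $\mathcal M$ be a small neighborhood of $\mathcal M_0$ in the feasible set. The constants in $C$ and $\mathcal O(\cdot)$ never depend on $\mu$ or on the step index.

For an absolutely continuous curve $\gamma:[0,\Delta]\to\mathcal M$ with $\gamma(0)=x_0$, define

$$|v|_x=\|c''(x)[v,v]\|^{1/2},\qquad J(\gamma)=\int_0^\Delta|\gamma'(t)|_{\gamma(t)}^{4/3}\,dt,$$

and set

$$\begin{aligned} d_=&=\inf\{J(\gamma): f(\gamma(t))=f_0-t\ \text{ for all } t\},\\ d_\le&=\inf\{J(\gamma): f(\gamma(t))\le f_0-t\ \text{ for all } t\}.\end{aligned} \tag{2.1}$$

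Thus $d_=$ is a distance for the conic Finsler metric $(\|c''[v,v]\|^2/(-\nabla f^Tv))^{1/3}$.

When $n-m=1$ both numbers are explicit. Let $S(t)$ be the $|\cdot|$-length of the feasible arc from $x_0$ to the level $f_0-t$, and let $\hat S$ be the least concave majorant of $S$. Then

$$d_==\int_0^\Delta (S')^{4/3}dt,\qquad d_\le=\int_0^\Delta(\hat S')^{4/3}dt. \tag{2.2}$$

Indeed, the position $y(t)$ of an admissible curve satisfies $y\ge S$. Convexity and integration by parts give
$$\int|y'|^{4/3}-\int(\hat S')^{4/3}\ge\tfrac43\int(\hat S')^{1/3}(y-\hat S)'\ge0,$$
because $\hat S'$ is positive, is nonincreasing, and varies only where $\hat S=S$.

Let $\varphi_t$ be the flow of a smooth vector field on $\mathcal M$ along which $f$ never increases, and along which $f$ decreases at unit rate wherever $f\ge f_1-\epsilon_0$. Such a field exists for small $\epsilon_0>0$. We use it to repair curves that are almost admissible.

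LEMMA 2.1. *Suppose Assumption 2.1 holds, $\rho>0$ is small, and $f(\gamma(t))\le f_0-t+\rho$ on $[0,\Delta]$. Define $\gamma^\rho(t)=\varphi_{3t}(x_0)$ for $t\le\rho$ and $\gamma^\rho(t)=\varphi_{3\rho}(\gamma(t-\rho))$ for $t\ge\rho$. Then*
$$f(\gamma^\rho(t))\le f_0-t-\min\{2t,\rho\},\qquad J(\gamma^\rho)\le(1+C\rho)J(\gamma)+C\rho .$$

Proof. For $t\le\rho$ we have $f(\gamma^\rho(t))=f_0-3t$. For $t\ge\rho$ we have $f(\gamma^\rho(t))\le\max\{f_0-t-\rho,\ f_1-\epsilon_0\}$. The first piece of the curve contributes $\mathcal O(\rho)$ to $J$, and $\varphi_{3\rho}$ changes $|\cdot|$-speeds by a factor $1+\mathcal O(\rho)$. ∎

Along a short segment the constraint vector is nearly a quadratic. Given $z_0,z_1,b\in\Re^m$, put

$$\delta=z_1-z_0,\qquad z(s)=z_0+s\delta-s(1-s)b,\qquad W=z_1^Tb+\tfrac12\|\delta\|^2 .$$

Substituting $z(s)=z_1-(1-s)(\delta+sb)$, we find that

$$\begin{aligned}P(s)&\equiv z(s)^Tz'(s)-\tfrac12(\|z_1\|^2-\|z_0\|^2)\\ &=(2s-1)W+(1-s)(1-3s)\,b^T\delta+s(1-s)(1-2s)\|b\|^2 .\end{aligned} \tag{2.3}$$

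If $\frac12\|z(s)\|^2$ plus a linear function of $s$ has total decrease $D$ on $[0,1]$, its derivative is $P(s)-D$. Monotonicity therefore means that $D\ge\max_{[0,1]}P$.

LEMMA 2.2. *If $D\ge\max_{[0,1]}P$, then*

$$D\ge W,\qquad D\ge-\tfrac14b^T\delta,\qquad D\ge\tfrac2{27}\|b\|^2-\tfrac13W,\qquad |W|\le5D, \tag{2.4}$$

*and for $0\le\theta\le\frac12$,*

$$D\ge\tfrac12(1-3\theta)\,b^T\delta+\tfrac12\theta(1-2\theta)\|b\|^2 . \tag{2.5}$$

*In particular, $D\ge\|b\|^2/18$.*

Proof. The first three bounds in (2.4) are the values of $P$ at $1$, $\frac12$ and $\frac13$. Also $-W=P(0)+4P(\frac12)\le5D$. Inequality (2.5) is the same as $P(\theta)+(1-2\theta)P(1)\le(2-2\theta)D$. The choice $\theta=\frac13$, which is Radau's quadrature rule, gives the last claim. ∎

For a scalar constraint this bound cannot be attained at every step. The next lemma improves it at the price of a telescoping term.

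LEMMA 2.3. *Let $m=1$, $b=l^2$ with $l\ge0$, and $\Theta(z)=2\max\{z,-2\}$. If $D\ge\max_{[0,1]}P$, then*

$$D\ge16l-48+\Theta(z_1)-\Theta(z_0). \tag{2.6}$$

Proof. For $l\ge2$, take $\theta=(1-4/l^2)/3$ in (2.5). This gives

$$D\ge2\delta+\frac{(l^2-4)(l^2+8)}{18}=2\delta+16l-48+\frac{(l-4)^2(l^2+8l+52)}{18}. \tag{2.7}$$

Suppose first that $z_1\ge-2$, so that $\Theta(z_1)-\Theta(z_0)\le2\delta$. If $l\ge2$, then (2.7) implies (2.6). If $l<2$, then $D\ge W\ge\delta^2/2-8\ge2\delta-10$, while $16l-48<-16$.

Now suppose that $z_1<-2$. Then $\Theta(z_1)\le\Theta(z_0)$, and it suffices to show $D\ge16l-48$. Since $D\ge0$, we may assume $l>3$. There are three cases.

- If $\delta\ge0$, use (2.7).
- If $\delta\le-6$, then (2.4) gives $D\ge\frac32l^2\ge16l-48$.
- If $-6<\delta<0$, then $W<0$, and (2.4) gives $D\ge\frac2{27}l^4\ge\frac1{16}l^4\ge16l-48$. ∎

## 3. Lower Bounds.

In this section we consider descent polygons $x_0,\dots,x_N$ with $N=\mathcal O(\mu^{-1/3})$, cut off so that $p_\mu(x_N)=f_1$. Lemma 3.1 reduces their steps to the model (2.3). Lemma 3.2 shows that a single constraint stores nothing. The bounds then follow in Theorem 3.1.

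Write $v_k=x_{k+1}-x_k$ and $D_k=p_\mu(x_k)-p_\mu(x_{k+1})$, so that $\sum D_k=\Delta$. By Assumption 2.1, the polygon lies in a fixed compact set and satisfies $\|c\|=\mathcal O(\sqrt\mu)$. Hence it lies within $\mathcal O(\sqrt\mu)$ of $\mathcal M$. Let $L_k$ be the $|\cdot|$-length of the nearest point projection of segment $k$ onto $\mathcal M$.

LEMMA 3.1. *Suppose Assumption 2.1 holds. For small $\mu$ there are vectors $b_k$, nonnegative if $m=1$, and numbers $T_k\ge D_k+\sqrt\mu$ with the following properties.*

1. *$\|v_k\|=\mathcal O(\mu^{1/4})$ and $L_k=(2\|b_k\|)^{1/2}+\mathcal O(\sqrt\mu)$.*
2. *Either $\|v_k\|\le C_0\sqrt\mu$ or $\|b_k\|\ge\kappa\|v_k\|^2$, where $C_0,\kappa>0$ are constants.*
3. *The polynomial (2.3) formed from $c(x_k)$, $c(x_{k+1})$ and $b_k$ is at most $\mu T_k$ on $[0,1]$.*
4. *$\sum_k(T_k-D_k)=\mathcal O(\mu^{1/6})$.*

Proof. Let $w=v_k/\|v_k\|$ and $0<t\le\min\{\|v_k\|,1\}$. The quadratic Taylor polynomial of $c(x_k+sw)$ is $\mathcal O(\sqrt\mu+t^3)$ on $[0,t]$. Therefore
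$$t\|A(x_k)^Tw\|+t^2\|c''(x_k)[w,w]\|\le C(\sqrt\mu+t^3).$$
By Assumption 2.1 and compactness, the left side is at least a positive constant times $t^2$. Take $t=\min\{\|v_k\|,t_0\}$ with a small constant $t_0$. We obtain $\|v_k\|=\mathcal O(\mu^{1/4})$, and then $A(x_k)^Tv_k=\mathcal O(\sqrt\mu)$.

Call the step *short* if $\|v_k\|\le C_0\sqrt\mu$, and set $b_k=0$ in that case. Otherwise set $b_k=\frac12c''(x_k)[v_k,v_k]$. If $C_0$ is large, the direction of a step that is not short is close to a tangent direction. This proves property 2 and the sign of $b_k$. The projected segment has velocity $v_k+\mathcal O(\sqrt\mu)$, and its points are within $\mathcal O(\mu^{1/4})$ of $x_k$. This proves property 1.

Let $z(s)$ be the quadratic formed from $c(x_k)$, $c(x_{k+1})$ and $b_k$. In $C^1[0,1]$ it has size $\mathcal O(\sqrt\mu)$, and it differs from $c(x_k+sv_k)$ by $\mathcal O(\mu+\|v_k\|^3)$. The derivative of $f(x_k+sv_k)$ differs from $f(x_{k+1})-f(x_k)$ by $\mathcal O(\sqrt\mu)$. Thus
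$$0\ge\frac{d}{ds}p_\mu(x_k+sv_k)=\frac{P(s)}{\mu}-D_k+\mathcal O\Big(\sqrt\mu+\frac{\|v_k\|^3}{\sqrt\mu}\Big).$$
Property 3 follows with $T_k=D_k+C(\sqrt\mu+\mu^{1/4}X_k^{3/4})$, where $X_k=\|v_k\|^4/\mu$.

Property 2 and Lemma 2.2 give $X_k\le CT_k$. Young's inequality then gives $X_k\le C(D_k+\sqrt\mu)$, so $\sum X_k=\mathcal O(1)$. By Hölder's inequality,
$$\sum_k(T_k-D_k)\le CN\sqrt\mu+C(\mu N)^{1/4}=\mathcal O(\mu^{1/6}).\qquad ∎$$

LEMMA 3.2. *Suppose Assumption 2.1 holds and $m=1$. Then $e_k=c(x_k)^2/(2\mu)$ tends to zero as $\mu\to0$, uniformly in $k$.*

Proof. Every step satisfies
$$e_{k+1}-e_k\le f(x_k)-f(x_{k+1})\le C\|v_k\|=\mathcal O(\mu^{1/4}).$$
Fix $\eta>0$ and consider the steps with $\eta\le e_k<e_{k+1}$. On such a step $c$ has no zero, since $p_\mu$ would rise by at least $\eta-\mathcal O(\mu^{1/4})$ between that zero and $x_{k+1}$. So $c(x_k)$ and $c(x_{k+1})$ have the same sign, and their difference satisfies $|\delta|\le C\|v_k\|\sqrt{\mu/\eta}$.

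If the step is not short, then for small $\mu$ Lemmas 2.2 and 3.1 yield
$$5\mu T_k\ge|W|\ge\sqrt{2\eta\mu}\,\kappa\|v_k\|^2-\tfrac12\delta^2\ge\kappa\sqrt{\eta\mu}\,\|v_k\|^2 .$$
The squared lengths of these steps therefore sum to $\mathcal O(\sqrt\mu)$. By the Cauchy–Schwarz inequality, their lengths sum to $\mathcal O(\mu^{1/12})$. The short steps have total length $\mathcal O(\mu^{1/6})$. Hence $\max_ke_k\le\eta+o(1)$. ∎

THEOREM 3.1. *Suppose Assumption 2.1 holds. Then*
$$\liminf_{\mu\to0}\mu^{1/3}N_\mu\ge72^{-1/3}\,d_\le .$$
*If $m=1$, the lower limit is at least $d_=/4$.*

Proof. We may assume that the lower limit is finite, and we let $\mu$ run through a sequence that attains it. Project an optimal polygon onto $\mathcal M$, and traverse piece $k$ at constant $|\cdot|$-speed in time $T_k$. Let $\gamma_\mu$ be the restriction of this curve to $[0,\Delta]$.

Lemmas 2.2 and 3.1, together with $T_k\ge\sqrt\mu$, give $L_k\le(1+\mathcal O(\mu^{1/8}))(72\mu T_k)^{1/4}$. Consequently

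$$J(\gamma_\mu)\le\sum_kL_k^{4/3}T_k^{-1/3}\le(1+o(1))(72\mu)^{1/3}N_\mu . \tag{3.1}$$

For $t$ in piece $k$,
$$f(\gamma_\mu(t))\le p_\mu(x_{k+1})+o(1)=f_0-\sum_{j\le k}D_j+o(1)\le f_0-t+o(1).$$
Lemma 2.1 now shows that $d_\le\le J(\gamma_\mu)+o(1)$. This proves the first claim.

Let $m=1$. By (3.1) the curves $\gamma_\mu$ are bounded in $W^{1,4/3}$, so a subsequence converges uniformly to a curve $\gamma\in W^{1,4/3}$. Lemma 3.2 gives $p_\mu(x_k)=f(x_k)+o(1)$. Hence $\max_kT_k\to0$ and $f(\gamma(t))=f_0-t$.

Take a subinterval of $[0,\Delta]$ of length $T$, and let $L>0$ be the length of $\gamma$ on it. Let $I$ be the set of pieces that start in this subinterval. Then $\sum_IT_k\to T$. Since $|\cdot|$ is now a Riemannian norm, we also have $\liminf\sum_IL_k\ge L$.

For a fixed $r>0$, divide $c(x_k)$ and $b_k$ by $\zeta=r^2\mu^{2/3}/32$. Apply Lemma 2.3 with
$$D=\mu T_k/\zeta^2,\qquad l=4(2b_k)^{1/2}/(r\mu^{1/3}),$$
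and sum over $I$. The terms in $\Theta$ telescope to $\mathcal O(\sqrt\mu/\zeta)=\mathcal O(\mu^{-1/6})$. We obtain
$$\mu^{1/3}|I|\ge\frac4{3r}\sum_IL_k-\frac{64}{3r^4}\sum_IT_k-\mathcal O(\mu^{1/6}).$$
The choice $r^3=64T/L$ gives $\liminf\mu^{1/3}|I|\ge\frac14L^{4/3}T^{-1/3}$.

Add these bounds over a partition of $[0,\Delta]$. As the mesh tends to zero, the local averages of $|\gamma'|$ converge to $|\gamma'|$ in $L^{4/3}$. The sum therefore tends to $J(\gamma)/4\ge d_=/4$. ∎

## 4. Attainment of the Bounds.

In this section we build descent polygons near a smooth, almost optimal curve. Lemma 4.1 provides the curve, and Lemma 4.2 gives a test for descent. We combine the construction with Theorem 3.1 in Theorem 4.1.

LEMMA 4.1. *Suppose Assumption 2.1 holds and let $\eta>0$. There is a smooth curve $\gamma$ in $\mathcal M$, defined on an interval slightly longer than $[0,\Delta]$, with $\gamma(0)=x_0$ and $\gamma'\ne0$, for which $E(t)=f_0-t-f(\gamma(t))$ has the following property.*

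1. *If $m=1$, then $E\equiv0$ and $J(\gamma)\le d_=+\eta$.*
2. *If $m\ge2$, then $E'(0)>0$, $E(t)>0$ for $t>0$, and $J(\gamma)\le d_\le+\eta$.*

Proof. The functional $J$ is continuous in the $W^{1,4/3}$ norm. If $m=1$, write an almost optimal curve as $\varphi_t(y(t))$, with $y(t)$ in the level set $f=f_0$, and smooth $y$ while keeping $y(0)$. The velocity cannot vanish because $f$ decreases at unit rate.

If $m\ge2$, apply Lemma 2.1 to an almost optimal curve and smooth the result away from $t=0$. The strict inequality survives. When $n-m\ge2$, a $C^1$-small perturbation removes any zeros of the velocity. When $n-m=1$, start from the minimizer $\hat S$ in (2.2). Its speed is bounded away from zero, and both operations preserve this. ∎

Fix such a curve, and put
$$Q(t)=c''(\gamma(t))[\gamma'(t),\gamma'(t)],\qquad q(t)=Q(t)/\|Q(t)\|.$$
Then $J(\gamma)=\int_0^\Delta\|Q\|^{2/3}dt$. For small $y\in\Re^m$, let $X(t,y)$ be the point near $\gamma(t)$ in the normal space $\gamma(t)+\operatorname{range}A(\gamma(t))$ at which $c=y$. The map $X$ is smooth. By the *vertex* $(t,z)$ we mean the point $X(t,\mu^{2/3}z)$.

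LEMMA 4.2. *Consider the segment $x+sv$ from the vertex $(t,z_0)$ to the vertex $(t+\mu^{1/3}\tau,z_1)$, where $\tau$ and $\delta=z_1-z_0$ are bounded and $z_0=\mathcal O(\mu^{-1/6})$. Let $P$ be given by (2.3) with $b=\frac12\tau^2Q(t)$, and let*
$$D=\tau(1+E'(t))-\tfrac12(\|z_1\|^2-\|z_0\|^2).$$
*Then, for $0\le s\le1$,*
$$\mu^{-1/3}\frac d{ds}p_\mu(x+sv)=P(s)-D+\mathcal O(\mu^{1/6}).$$

Proof. We have $x=\gamma(t)+\mathcal O(\sqrt\mu)$ and $v=\mu^{1/3}\tau\gamma'(t)+\mathcal O(\mu^{2/3})$. Thus
$$\nabla f(x+sv)^Tv=-\mu^{1/3}\tau(1+E'(t))+\mathcal O(\mu^{2/3}),\qquad c''(x+sv)[v,v]=2\mu^{2/3}b+\mathcal O(\mu).$$
The values of $c$ at the two endpoints are exact, so $c(x+sv)=\mu^{2/3}(z(s)+\mathcal O(\mu^{1/3}))$ in $C^1[0,1]$. The claim follows because $z(s)=\mathcal O(\mu^{-1/6})$ and $z'(s)=\mathcal O(1)$. ∎

Hence, for small $\mu$, a step is a descent step whenever $D-\max P$ exceeds a positive constant.

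THEOREM 4.1. *Suppose Assumption 2.1 holds. Then*
$$\lim_{\mu\to0}\mu^{1/3}N_\mu=\begin{cases}d_=/4&\text{if } m=1,\\ d_\le/72^{1/3}&\text{if } m\ge3.\end{cases}$$
*If $m=2$, the lower and upper limits both lie in $[\,d_\le/72^{1/3},\ d_\le/4\,]$.*

Proof. By Theorem 3.1, only the upper bounds remain. Fix $0<\eta<1$ and the curve of Lemma 4.1.

*Initial steps.* Let $z^*$ range over a bounded set. Take $K=\lceil\tau^{-2}\rceil$ steps from the vertex $(0,0)$, each with the same small $\tau$ and with $\delta=z^*/K$. Then $P=\mathcal O(\tau^2)$ and $D\ge\tau-\mathcal O(\tau^2)$, so these are descent steps. They end at $(t_1,z^*)$, where $t_1=K\tau\mu^{1/3}$.

For a constant $\varrho_0\ge0$ and for $t\ge t_1$, define
$$\varrho(t)^2=\varrho_0^2+2\mu^{-1/3}(E(t)-E(t_1)).$$
By Lemma 4.1, $\varrho_0\le\varrho(t)=\mathcal O(\mu^{-1/6})$ for small $\mu$. In both constructions below, $\|z\|^2-\varrho(t)^2$ is a fixed smooth function of $t$ at the vertices. Therefore

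$$D=\tau+\mathcal O(\mu^{1/3}),\qquad p_\mu=f_0-t+\mathcal O(\mu^{1/3}). \tag{4.1}$$

In particular, the level $f_1$ is reached by the time $t=\Delta+\mathcal O(\mu^{1/3})$.

*The case $m\le2$.* Use the step $\tau(t)=(64(1-\eta))^{1/3}\|Q(t)\|^{-2/3}$, for which $\|b\|^2/16=(1-\eta)\tau$. Place the vertices at
$$z=\tfrac1{32}\tau(t)^2Q(t)+\varrho(t)w(t).$$
If $m=1$, take $\varrho_0=0$ and $w=0$. If $m=2$, let $w(t)$ be a smooth unit vector orthogonal to $q(t)$, and let $\varrho_0$ be large. In one step $\varrho$ changes by at most $C/\varrho_0$, while $\varrho$ times the change in $w$ is $\mathcal O(\mu^{1/6})$.

It follows that $b^T\delta=o(1)$ and $W=\|b\|^2/16+o(1)$, with an additional error of at most $C\varrho_0^{-2}$ in $W$ when $m=2$. Apart from these errors, (2.3) is a Chebyshev cubic:
$$P(s)=\frac{\|b\|^2}{32}(y^3-3y)\le\frac{\|b\|^2}{16}=(1-\eta)\tau,\qquad y=4s-2\in[-2,2].$$
By (4.1), all steps are descent steps. Their number is
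$$(1+o(1))\,\mu^{-1/3}\int_0^\Delta\frac{dt}{\tau(t)}=(1+o(1))\frac{J(\gamma)}{(64(1-\eta)\mu)^{1/3}} .$$

*The case $m\ge3$.* Let $R$ be a large constant and let $\varrho_0=R^3$. We keep $\|z\|=\varrho(t)$, and we start with $\xi\equiv q(t)^Tz=-R$. At the vertex $(t,z_0)$ we take one of two kinds of step.

- If $\xi\ge-R$, take a *main step*, defined by
$$\tau=(72(1-\eta))^{1/3}\|Q(t)\|^{-2/3},\qquad q(t)^T\delta=-\|b\|/9,\qquad W=\|b\|^2/18 .$$
- If $\xi<-R$, take a *reset step*, defined by
$$\tau=R^{-1/4},\qquad q(t)^T\delta=R^{1/8},\qquad W=0 .$$

A step changes $\xi$ by $q(t)^T\delta+\mathcal O(\mu^{1/6})$. By induction, $|\xi+R|\le R^{1/8}+1$ at every vertex.

We must show that a suitable $z_1$ exists. Write $z_0=\xi q+e$ and $z_1=\xi'q+e'$, where $e,e'\perp q=q(t)$. The rule prescribes $\xi'$, and the remaining conditions are
$$\|e'\|^2=\varrho(t+\mu^{1/3}\tau)^2-\xi'^2,\qquad \|e'-e\|^2=2W-2\xi'\|b\|-(\xi'-\xi)^2 .$$
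The last expression is positive, of order $R$ for a main step and of order $R^{1/2}$ for a reset step. Thus the required distance lies in $[1,R]$.

Both $\|e\|$ and the required value of $\|e'\|$ exceed $R^3/2$, and their squares differ by at most $CR^{9/8}$. So they differ by less than 1, and the three lengths satisfy the triangle inequalities. Since $q^\perp$ has dimension $m-1\ge2$, the vector $e'$ exists.

For a main step, (2.3) becomes
$$P(s)=\|b\|^2\Big[\tfrac1{18}-2(1-s)\big(s-\tfrac13\big)^2\Big]\le\frac{\|b\|^2}{18}=(1-\eta)\tau .$$
For a reset step,
$$P(s)\le\|b\|R^{1/8}+\|b\|^2\le CR^{-3/8}<\tau/2 .$$
By (4.1), both kinds are descent steps.

There are at most $(1+o(1))J(\gamma)/(72(1-\eta)\mu)^{1/3}$ main steps. Each lowers $\xi$ by at most a constant independent of $R$, so the reset steps form a fraction of at most $CR^{-1/8}$ of all steps. Letting $\mu\to0$, then $R\to\infty$, and then $\eta\to0$ completes the proof. ∎

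## 5. Newton's Method and the Curved Step.

In this section we compare two methods with the optimum. In both, the line search along a Newton ray or along (1.2) stops at the first local minimizer of $p_\mu$. We count iterations until $p_\mu\le f_1$.

Let $m=1$, and write $g=Z^T\nabla f$, $G=Z^T\nabla^2c\,Z$ and $\Gamma=g^TG^{-1}g$. Let $\gamma_N$ solve
$$\gamma'=V(\gamma)\equiv-ZG^{-1}g/\Gamma,\qquad\gamma(0)=x_0 .$$
Then $f(\gamma_N(t))=f_0-t$ and $|\gamma_N'|^2=1/\Gamma$.

THEOREM 5.1. *Suppose Assumption 2.1 holds and $m=1$. Take the first step along $-ZZ^T\nabla f(x_0)$ and all later steps along $-(\nabla^2p_\mu)^{-1}\nabla p_\mu$. For small $\mu$ the iteration is well defined, and it takes*
$$\big(\tfrac12J(\gamma_N)+o(1)\big)\,\mu^{-1/3}$$
*steps. This is at least $(2+o(1))N_\mu$, and it equals $(2+o(1))N_\mu$ if $n=2$.*

Proof. At an iterate write $c(x)=\mu^{2/3}\zeta$ and $\zeta=\Gamma^{1/3}z$. Suppose $z$ lies in a compact subset of $(0,1.1]$. Write the Newton direction as $d=\mu^{1/3}Zh+\mu^{2/3}\beta A/\|A\|^2$. We have
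$$\nabla p_\mu=\nabla f+\mu^{-1/3}\zeta A,\qquad\nabla^2p_\mu=\nabla^2f+\mu^{-1/3}\zeta\nabla^2c+\mu^{-1}AA^T .$$
Multiply the Newton equation by $Z^T$ and by $\mu^{1/3}A^T/\|A\|^2$. The result is an $\mathcal O(\mu^{1/3})$ perturbation of the nonsingular system $\zeta Gh=-g$, $\beta=-\zeta$.

Put $\alpha=z\tau$. Uniformly, and in $C^1$ on bounded $\tau$-intervals,
$$\frac{p_\mu(x+\alpha d)-f(x)}{\mu^{1/3}\Gamma^{2/3}}\ \longrightarrow\ -\tau+\tfrac12\big(z-z^2\tau+\tfrac12\tau^2\big)^2 .$$
Let $w=\tau-z^2$ and $a=z-z^4/2>0$. The derivative of the limit is $w(a+w^2/2)-1$. It is strictly increasing and is negative at $\tau=0$. At its zero, the new value of $z$ is $a+w^2/2=1/w$. Thus $z_{k+1}=\Psi(z_k)+o(1)$, where $\Psi$ is defined by

$$\Psi-\frac1{2\Psi^2}=z-\frac{z^4}2,\qquad\Psi>0. \tag{5.1}$$

On $(0,1.1]$ the right side of (5.1) lies in $(0,0.596)$, so $\Psi\in(0.79,1.05)$. On $[0.75,1.06]$,
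$$|\Psi'|=\frac{|1-2z^3|}{1+\Psi^{-3}}\le\frac34 .$$
Moreover $\Psi(1)=1$, and the corresponding step is $\tau=2$.

Along the first ray, scaled by $\mu^{1/3}$, the function $\mu^{-1/3}(p_\mu-f_0)$ tends to $-\alpha\,g^Tg+\alpha^4(g^TGg)^2/8$. At its minimizer,
$$\zeta^3=\frac{(g^Tg)^2}{2g^TGg}\le\frac\Gamma2$$
by the Cauchy–Schwarz inequality. So $z_1$ tends to a point of $(0,2^{-1/3}]$, and induction gives $|z_k-1|\le C(3/4)^k+o(1)$. Hence
$$x_{k+1}-x_k=\mu^{1/3}\big[\,2\Gamma^{2/3}V(x_k)+\mathcal O((3/4)^k)+o(1)\,\big].$$

This is Euler's method for $\gamma'=V(\gamma)$, with steps $2\Gamma^{2/3}\mu^{1/3}$ and perturbations whose sum tends to zero. By Gronwall's inequality the iterates follow $\gamma_N$. Since $p_\mu-f=\mathcal O(\mu^{1/3})$ at the iterates, their number is asymptotic to
$$\tfrac12\mu^{-1/3}\int_0^\Delta\Gamma^{-2/3}dt=\tfrac12\mu^{-1/3}J(\gamma_N).$$
Finally $J(\gamma_N)\ge d_=$. Equality holds when $n=2$, because there is then only one admissible curve. Theorem 4.1 gives the comparison with $N_\mu$. ∎

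We turn to the inner iteration of Algorithm 2.1 in [3], with $\mu$ fixed. If $\|c(x)\|>\Lambda(x)\mu$, where $\Lambda$ is a bounded function, that iteration first moves along $-A(A^TA)^{-1}c$. It uses Armijo backtracking from the unit step, with a constant $\sigma<1-1/\sqrt2$. It then takes a step along (1.2) that satisfies the Wolfe conditions.

Let $n-m=1$. Then $Z$ is a unit vector, and the BFGS matrix only scales the search parameter. Define
$$\chi=-\tfrac12\,c''\big[Z,\ A(A^TA)^{-1}c''[Z,Z]\big].$$

THEOREM 5.2. *Suppose Assumption 2.1 holds, $n-m=1$, and $\chi\neq0$ on the feasible arc $\mathcal C$ from $x_0$ to the level $f_1$. For small $\mu$, the first local minimizer along (1.2) satisfies the Wolfe conditions. With this choice of step, the number of inner iterations is*
$$(1+o(1))\,\mu^{-1/5}\int_{\mathcal C}\Big(\frac{3\|\chi\|^2}{|Z^T\nabla f|}\Big)^{1/5}ds,$$
*where $s$ is Euclidean arc length.*

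Proof. Orient $Z$ so that $g=-Z^T\nabla f>0$. The correction $w(h)=u(h)-x-Zh$ satisfies $A^Tw=c(x)-c(x+Zh)$. Therefore
$$c(u(h))=c(x)+[A(x+Zh)-A(x)]^Tw+\mathcal O(h^4)=c(x)+\chi h^3+\mathcal O(h^4),$$
and this expansion may be differentiated in $h$.

Suppose $c(x)=\mathcal O(\mu)$, as is true at $x_0$. With $h=\mu^{1/5}\tau$,
$$\mu^{-1/5}[p_\mu(u(h))-p_\mu(x)]\longrightarrow-g\tau+\tfrac12\|\chi\|^2\tau^6$$
in $C^1$ on bounded intervals. The first local minimizer thus has $\tau\to(g/(3\|\chi\|^2))^{1/5}$. There the derivative vanishes, and the decrease is asymptotically $5/6$ of the linear prediction. So the Wolfe conditions hold.

At the new point $\|c\|$ has exact order $\mu^{3/5}$, so a normal step follows. The unit step lowers $p_\mu$ by $(\frac12+o(1))\|c\|^2/\mu$, against a prediction of $(1+o(1))\|c\|^2/\mu$, and it is accepted. It moves $x$ by $\mathcal O(\mu^{3/5})$ and restores $c=\mathcal O(\mu^{6/5})$.

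Each iteration therefore advances $(1+o(1))(\mu g/(3\|\chi\|^2))^{1/5}$ along $\mathcal C$. The inner stopping test of [3], which requires $g\le\mu^{1/2}$, is not met on this arc. Since $p_\mu-f=\mathcal O(\mu^{1/5})$ at the iterates, a Riemann sum gives the count. ∎

## 6. Discussion and Concluding Remarks.

Rosenbrock's function $(1-x_1)^2+K(x_2-x_1^2)^2$ is $p_\mu$ with $\mu=1/(2K)$. Start on the parabola at $x_1=1-r$, where $r>0$. Then $S(t)=\sqrt2\,(r-\sqrt{r^2-t})$ is convex, so $\hat S$ is its chord. Let $K\to\infty$ and then $f_1\to0$. By (2.2) and Theorems 4.1 and 5.1, the numbers of steps divided by $(Kr^2)^{1/3}$ have the following limits.

| method | limit |
|---|---|
| Newton's method, as in Theorem 5.1 | $\frac32\,2^{-1/3}\approx1.191$ |
| best descent polygon | $\frac34\,2^{-1/3}\approx0.595$ |
| best descent polygon after adding $K(x_3^2+x_4^2)$ | $9^{-1/3}\approx0.481$ |

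The last line shows that two uncoupled linear constraints make the problem cheaper for the best straight-line method. They give the path room to store the decrease of $f$ where the valley floor is steep and to spend it where the floor is flat. They also allow almost every step to attain the bound of Lemma 2.2.

Our results make the motivation of [3] quantitative. In the plane, no choice of straight directions improves on Newton's method by more than an asymptotic factor of two, as long as descent is maintained along each step. Under the hypotheses of Theorem 5.2, the curve (1.2) improves on every such choice by a factor of order $\mu^{-2/15}$.

Three limitations should be noted. First, our lower bounds do not cover line searches that test only the endpoint and may cross a ridge. No bound of this kind can hold for arbitrary directions, since one step could then go straight to the solution. Second, Assumption 2.1 excludes constraints with an uncurved tangent direction, such as a saddle surface. Third, for $m=2$ the space $q^\perp$ is a line, the construction with reset steps is unavailable, and we have not determined the exact constant.
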